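\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tc}{\mathfrak t_{\rm c}}
\newcommand{\tv}{\mathfrak t_{\rm v}}
\newcommand{\ts}{\mathfrak t_*}
\begin{document}
\title[The Skorokhod Correction in Long Time and at a Wall]{The Skorokhod Correction of a Fractional Stochastic Differential Equation in Long Time and at a Reflecting Wall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fixed-point estimator of Amorino, Coutin and Marie rests on an explicit correction between the Skorokhod and pathwise integrals along a scalar fractional diffusion. We ask what this correction says about the law of the solution in two regimes excluded by their contraction argument: an infinite horizon and a reflecting wall. In the first regime, we obtain a two-sided inequality between stationary moments, for every $H\in(0,1)$ and without any convexity of the potential. Equality holds only for $H=1/2$ and for the Ornstein--Uhlenbeck process. Outside these two cases, the stationary law is therefore not a Gibbs measure at any temperature. We also show that the Lyapunov exponent is negative, and give a sharp bound on it. In the second regime, the correction restarts at each contact with the wall. As a result, the maximum $M$ of the fractional Brownian motion on $[0,1]$ and its location $\tau$ satisfy $\E(Mu(M))=\E(\tau^{2H-1}u'(M))$ when $u(0)=0$. From this identity we prove the first-order expansion of the law of $M$ at $H=1/2$ predicted by Delorme and Wiese.
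\end{abstract}
\maketitle

\section{Introduction}
The starting point of this paper is the scalar equation
\begin{equation}\label{eq_X}
X_t=x_0+\theta_0\int_0^tb(X_s)ds+\int_0^t\sigma(X_s)dB_s,
\end{equation}
where $B$ is a fractional Brownian motion (fBm) of Hurst parameter $H$, $\theta_0>0$, and $\sigma$ lies between two positive constants. For $H>1/3$, Amorino, Coutin and Marie \cite{ACM} estimate $\theta_0$ from independent copies of $X$ on $[0,T]$. Their estimator solves the empirical version of
\begin{equation}\label{eq_ACM}
\E(\mathtt b(X_T))-\mathtt b(x_0)=\E\int_0^T\big(\theta_0b(X_t)^2-\varphi(X_t)\Lambda_t\big)dt,
\end{equation}
where $\mathtt b'=b$, $\varphi=\sigma(b\sigma)'$, $\psi=b'-b\sigma'/\sigma$, $\alpha_H=H(2H-1)$ and
\[
\Lambda_t=-Ht^{2H-1}+\alpha_H\int_0^t\left(1-\exp\left(\theta_0\int_s^t\psi(X_r)dr\right)\right)(t-s)^{2H-2}ds.
\]
We call $\Lambda$ the \emph{Skorokhod correction}. The fixed-point strategy originates in Marie \cite{Marie}. In \cite{ACM}, it requires sign conditions on the coefficients and a small value of $T^{2H}\|\varphi\|_\infty\|\psi\|_\infty$.

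Our objective is to read (\ref{eq_ACM}) in the other direction, with $\theta_0$ known and the law of $X$ unknown. \emph{What does the correction say about this law in the two regimes that the smallness condition rules out, namely an infinite horizon and an infinitely steep drift?} Since $\Lambda_t$ depends on the whole past, one could expect no usable answer. However, the past enters only through the exponential of an additive functional. In long time, Jensen's inequality applies to this exponential. At a wall, it becomes an indicator function.

Let us first discuss the long-time regime. After a change of variable, Equation (\ref{eq_X}) reads $dY_t=-U'(Y_t)dt+dB_t$. Hairer \cite{Hairer} proved convergence to a stationary law $\mu$ under a confinement condition, and Li, Panloup and Sieber \cite{LPS} obtained Gaussian-type bounds on its density. For $H\neq1/2$, no formula for $\mu$ is known unless $U$ is quadratic. Simulations by Guggenberger, Chechkin and Metzler \cite{GCM} indicate that, for steep power potentials, $\mu$ is not a Gibbs measure. The Lyapunov exponent is $-\kappa$ with $\kappa=\mu(U'')$. Blessing Neam\c tu and Ghani Varzaneh \cite{BV} proved, in a multidimensional setting, that the top exponent is negative when the noise is strong enough.

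We prove that $\kappa>0$ with no condition on the strength of the noise, and that
\begin{equation}\label{eq_intro}
\frac{\mu(U'^2)}{\kappa}<H\Gamma(2H)\kappa^{1-2H}<\int_\R yU'(y)\mu(dy)
\end{equation}
for every $H>1/2$ and every non-quadratic potential in a large class, which includes multiple wells. Both inequalities are reversed for $H<1/2$, and both are equalities for quadratic $U$. For a Gibbs measure, the two outer terms equal the temperature. Thus, the phenomenon observed in \cite{GCM} occurs for every non-quadratic potential of the class. The middle term is what one gets by replacing the additive functional in $\Lambda$ by its mean. For coloured noise, this replacement is the decoupling approximation of H\"anggi et al. \cite{HMMM}. Inequality (\ref{eq_intro}) gives the sign of the errors it makes.

An infinitely steep drift is a reflecting wall, and the reflected fBm is tied to the maximum $M$ of $B$ on $[0,1]$. Here again, most known results are bounds or asymptotics: see \cite{DT} for moments, and \cite{Molchan,Monch} for small values. Delorme and Wiese \cite{DW} computed the density of $M$ to first order in $H-1/2$ by a formal path integral expansion. Bisewski, D\k{e}bicki and Rolski \cite{BDR} rigorously differentiated $\E(M)$ and some related expectations at $H=1/2$. For $\E(M^2)$, the recent paper \cite{MM} proposes an approximation, and extracts the derivative $-4\log2$ from the formal expansion.

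We show that, at a wall, the correction is the one of a process started at the last contact, although the noise has not been renewed. For the location $\tau$ of the maximum, this gives
\[
\E(Mu(M))=\E(\tau^{2H-1}u'(M))\quad\textrm{if }u(0)=0,
\qquad\textrm{and so}\qquad\E(M^2)=\E(\tau^{2H-1}).
\]
The Delorme--Wiese formula follows. To our knowledge, neither this identity nor (\ref{eq_intro}) appears in the literature. Nourdin and Viens \cite{NV} gave a different identity of Stein type for $M-\E(M)$, which involves the maximizer of a resampled path.

Several ingredients are classical. Gaussian integration by parts for equations with coloured noise goes back to Novikov \cite{Novikov}. The killing of the derivative of a reflected flow at the boundary is well known for Brownian noise \cite{DZ}, and \cite{RTT} applies Malliavin calculus to reflected fractional equations. Differentiating in the horizon and using self-similarity is an idea of Molchan \cite{Molchan}.

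Section \ref{sec_prelim} extends (\ref{eq_ACM}) to reflected equations. The main results are stated in Section \ref{sec_main} and commented on in Section \ref{sec_conclusion}. All proofs are in Section \ref{sec_proofs}, and Appendix \ref{sec_notations} lists the notations.

\section{Probabilistic preliminaries}\label{sec_prelim}
From now on, $H\in(0,1)$, and $I$ is either $\R$ or $[0,\infty)$. For $y_0\in I$, let $Y$ be the $I$-valued solution of
\begin{equation}\label{eq_Y}
Y_t=y_0-\int_0^tU'(Y_s)ds+B_t+K_t.
\end{equation}
If $I=\R$, then $K=0$. Otherwise, $K$ is continuous and nondecreasing, starts from $0$, and increases only when $Y=0$.

\begin{assumption}\label{ass_U}
The function $U$ belongs to $C^2(\R)$, and there exists $L>0$ such that $-L\leqslant U''(y)\leqslant L(1+|y|)^L$ for every $y\in\R$.
\end{assumption}

Equation (\ref{eq_X}) corresponds to $I=\R$ and $Y=\Sigma(X)$, where $\Sigma(x)=\int_0^xdy/\sigma(y)$. Indeed,
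\begin{equation}\label{eq_dictionary}
U'(\Sigma(x))=-\theta_0\frac{b(x)}{\sigma(x)}
\quad\textrm{and}\quad
U''(\Sigma(x))=-\theta_0\psi(x).
\end{equation}
For $H\leqslant1/3$, we take this change of variable as the definition of $X$. Put
\[
J_{s,t}=\exp\left(-\int_s^tU''(Y_r)dr\right)
\quad\textrm{and}\quad
g_t=\sup\{s\in[0,t]:Y_s\in\partial I\},
\]
with $\sup\emptyset=0$. For $t>0$, let $A_t=0$ if $Y_t\in\partial I$, and otherwise
\begin{equation}\label{eq_A}
A_t=H(t-g_t)^{2H-1}+\alpha_H\int_{g_t}^t(J_{s,t}-1)(t-s)^{2H-2}ds.
\end{equation}

\begin{proposition}\label{prop_Dynkin}
Let $f\in C^2(I)$ be such that $f''$ has polynomial growth and $f'=0$ on $\partial I$. Under Assumption \ref{ass_U}, for every $T>0$, one has $\E\int_0^T|f''(Y_t)A_t|dt<\infty$ and
\begin{equation}\label{eq_Dynkin}
\E(f(Y_T))-f(y_0)=\E\int_0^T\big(f''(Y_t)A_t-f'(Y_t)U'(Y_t)\big)dt.
\end{equation}
\end{proposition}

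\begin{remark}
\begin{enumerate}
\item If $I=\R$, then $A=-\Lambda$. In that case, (\ref{eq_Dynkin}) is Equality (\ref{eq_ACM}) for a general test function and any $H$, and the idea is that of \cite{ACM}. The wall is what requires new arguments.
\item With $w(r)=Hr^{2H-1}$, an integration by parts turns (\ref{eq_A}) into
\begin{equation}\label{eq_A2}
A_t=w(t-g_t)J_{g_t,t}+\int_{g_t}^tU''(Y_s)J_{s,t}w(t-s)ds.
\end{equation}
Under the sign condition $\psi\leqslant0$ of \cite{ACM}, this is the mean of $w$ at a random age. One follows the path backwards from $t$, stopping at rate $U''(Y_s)$, and at $g_t$ at the latest.
\item Take $I=[0,\infty)$, $U(y)=\theta_0y$ and $f(y)=y^2$. If $d_1,d_2,\dots$ are the lengths of the components of $\{t\in(0,T):Y_t>0\}$, then (\ref{eq_Dynkin}) reads
\[
2\theta_0\,\E\int_0^TY_tdt=\E\Big(\sum_jd_j^{2H}-Y_T^2+y_0^2\Big).
\]
Replacing expectations by means over independent copies gives a closed-form, strongly consistent estimator of $\theta_0$ for every $H$ and $T$. Unlike the likelihood method of \cite{LS} for reflected equations, it does not involve $K$.
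\end{enumerate}
\end{remark}

\section{The correction and the law of the solution}\label{sec_main}

\subsection{The case of an infinite horizon}
The only confinement condition we need is the following.

\begin{assumption}\label{ass_moments}
$I=\R$, and $\sup_{t\geqslant0}\E(|Y_t|^p)<\infty$ for every $p\geqslant1$.
\end{assumption}

Under Assumption \ref{ass_U}, it holds as soon as $\liminf_{|y|\to\infty}U''(y)>0$ (see Section \ref{sec_proof_moments}). Let $\mu$ be any weak limit point of the tight family
\[
\frac1T\int_0^T\mathbb P(Y_t\in\cdot)dt,\quad T\to\infty.
\]
Whenever the law of $Y_t$ converges, as in \cite{Hairer}, $\mu$ is the stationary law. Our proofs do not use this convergence. Set $\kappa=\mu(U'')$. Since $\partial Y_T/\partial y_0=J_{0,T}$, the number $-\kappa$ is the limit of $T^{-1}\E(\log(\partial Y_T/\partial y_0))$ along the sequence defining $\mu$. It is the Lyapunov exponent in this sense.

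\begin{theorem}\label{thm_stationary}
Under Assumptions \ref{ass_U} and \ref{ass_moments}, $\kappa>0$. Moreover, consider
\[
\tc=\frac{\mu(U'^2)}{\kappa},\quad
\ts=H\Gamma(2H)\kappa^{1-2H}\quad\textrm{and}\quad
\tv=\int_\R yU'(y)\mu(dy).
\]
If $H=1/2$ or if $U''$ is constant, then $\tc=\ts=\tv$. In every other case,
\[
\tc<\ts<\tv\quad\textrm{when }H>1/2,
\qquad
\tc>\ts>\tv\quad\textrm{when }H<1/2.
\]
\end{theorem}

In statistical mechanics, $\tc$ and $\tv$ are the configurational and virial temperatures. They agree for a Gibbs measure, which leads to the next statement.

\begin{proposition}\label{prop_Gibbs}
Let $H\neq1/2$. Under Assumptions \ref{ass_U} and \ref{ass_moments}, there exists $\mathfrak t>0$ such that $\mu(dy)$ is proportional to $e^{-U(y)/\mathfrak t}dy$ if and only if $U''$ is constant.
\end{proposition}

\begin{remark}
\begin{enumerate}
\item For $H=1/2$, the equality $\tc=\ts$ is the classical formula $\kappa=2\mu(U'^2)$. For $H>1/2$, it becomes
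\[
\kappa\geqslant\left(\frac{\mu(U'^2)}{H\Gamma(2H)}\right)^{\frac1{2-2H}},
\]
and the inequality is reversed for $H<1/2$. The constant is optimal for each $H$.
\item Let $\nu$ be the image of $\mu$ by $\Sigma^{-1}$, and $k=-\nu(\psi)$. By (\ref{eq_dictionary}), for $H>1/2$,
\[
\frac{H\Gamma(2H)k^{1-2H}}{\nu(-\Sigma b/\sigma)}\leqslant\theta_0^{2H}\leqslant
\frac{H\Gamma(2H)k^{2-2H}}{\nu(b^2/\sigma^2)}.
\]
So, the drift parameter of (\ref{eq_X}) lies between two explicit functionals of the one-time stationary law, with no sign condition on $b'$, $\varphi$ or $\psi$. For the Ornstein--Uhlenbeck process, both bounds reduce to the moment equation of Hu and Nualart \cite{HN}.
\end{enumerate}
\end{remark}

\begin{example}
Write $m_p=\int y^p\mu(dy)$.
\begin{enumerate}
\item In Models (B) and (C) of \cite{ACM}, $b(x)=-x$, and $\sigma(x)$ is $1+e^{-x^2}$ or $\pi+\arctan(x)$. Then, $\psi$ is bounded, is not constant, and tends to $-1$ at infinity. For $H\neq1/2$, $\nu$ has no density proportional to $\sigma(x)^{-1}\exp(c\int_0^xb/\sigma^2)$, whatever $c>0$.
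\item For the double well $U(y)=y^4/4-ay^2/2$, the Lyapunov exponent $a-3m_2$ is negative for every $a>0$ and every $H$.
\item For $U(y)=y^4/4$ and $H>1/2$, one gets $m_6<H\Gamma(2H)(3m_2)^{2-2H}<3m_2m_4$. Since $m_2^3\leqslant m_6$ and $m_4^2\leqslant m_2m_6$, this gives the explicit bounds
\[
9^{-H}H\Gamma(2H)<m_2^{1+2H}<9^{1-H}H\Gamma(2H).
\]
\end{enumerate}
\end{example}

\subsection{The case of a reflecting wall}
Let $M=\max_{[0,1]}B$. It is standard that, almost surely, $M>0$ and the maximum is reached at a unique time $\tau$. Let $Z$ be a standard normal random variable.

\begin{theorem}\label{thm_max}
For every $H\in(0,1)$, as measures on $(0,\infty)$,
\begin{equation}\label{eq_measure}
\E(\tau^{2H-1}\mathbf 1_{M\in dx})=\E(M\mathbf 1_{M>x})dx.
\end{equation}
Consequently, if $u(x)=\int_0^xu'(y)dy$ with $u'$ measurable and of polynomial growth, then
\begin{equation}\label{eq_Stein}
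\E(Mu(M))=\E(\tau^{2H-1}u'(M)).
\end{equation}
Moreover, $\E(M^2)=\E(\tau^{2H-1})$, and for every Borel set $O$,
\begin{equation}\label{eq_TV}
|\mathbb P(M\in O)-\mathbb P(|Z|\in O)|\leqslant|\E(M^2)-1|.
\end{equation}
\end{theorem}

For $H=1/2$, Equality (\ref{eq_Stein}) characterizes the law of $|Z|$, so it extends L\'evy's identity for the Brownian maximum. Since $\E(\tau)=1/2$ by time reversal, Jensen's inequality also gives $\E(M^2)\leqslant2^{1-2H}$ for $H\geqslant1/2$, and the reverse for $H\leqslant1/2$. Comparison with Brownian motion gives these bounds with the constant $1$ (see \cite{DT}, Lemma 2.1).

The weight $\tau^{2H-1}$ equals $1$ at $H=1/2$. For this reason, the first-order correction to the law of $M$ only involves the Brownian law of $(M,\tau)$.

\begin{proposition}\label{prop_DW}
For $x>0$, consider
\[
\ell(x)=-\E\left(\log\left(1+\frac{Z^2}{x^2}\right)\right)
\quad\textrm{and}\quad
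G(x)=-2\ell(x)+2\int_0^xy\ell(y)dy.
\]
For every continuous $F:[0,\infty)\to\R$ of polynomial growth, $H\mapsto\E(F(M))$ is differentiable at $1/2$, with derivative ${\rm cov}(F(|Z|),G(|Z|))$. For $F(x)=x^2$, this derivative is $-4\log2$.
\end{proposition}

\begin{remark}
The function $x\mapsto\E(\log(x^2+Z^2))$ equals $-\gamma_E-\log2$ at $0$, and its derivative on $(0,\infty)$ is $\sqrt{2\pi}e^{x^2/2}{\rm erfc}(x/\sqrt2)$. Integrating term by term,
\begin{align*}
G(x)={}&(x^2-2)(\log(2x^2)+\gamma_E)-3x^2+\sqrt{2\pi}xe^{x^2/2}\\
&+\pi(1-x^2){\rm erfi}\left(\frac x{\sqrt2}\right)
+\frac{x^4}6\,{}_2F_2\left(1,1;\frac52,3;\frac{x^2}2\right).
\end{align*}
This is the function predicted in \cite{DW}, as displayed in \cite{MM}, Equation (25).
\end{remark}

\section{Concluding remarks and perspectives}\label{sec_conclusion}
The Skorokhod correction acts as a random diffusion coefficient. Averaging it in long time gives sharp constraints on the stationary law, and evaluating it at a wall gives an exact identity for the maximum of the fBm.

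Three questions are left open. First, our arguments are scalar: in higher dimension, $J$ is a time-ordered matrix exponential, and the Jensen step is not available. Second, Theorem \ref{thm_stationary} compares two averages of $\E(A_t\,|\,Y_t=y)$, and does not describe this function of $y$, which governs the shape of $\mu$. Finally, Proposition \ref{prop_DW} is an expansion against test functions, and we do not prove it pointwise for the density.

\section{Proofs}\label{sec_proofs}
The proofs are ordered as follows.
\begin{enumerate}
\item {\bf The correction.} We differentiate the solution map, integrate by parts for a smoothed noise, and remove the smoothing.
\item {\bf Long time.} We apply (\ref{eq_Dynkin}) to $y^2/2$ and to $U$. Both inequalities then reduce to the positivity of one Jensen gap.
\item {\bf The wall.} We apply (\ref{eq_Dynkin}) with $U=0$, and use time reversal and scaling.
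\end{enumerate}
The letter $C$ denotes a constant, and $\mathcal R$ a random variable with moments of all orders. Both may change from line to line.

\subsection{Proof of Proposition \ref{prop_Dynkin}}
For a continuous path $z$ with $z_0=0$, let $Y(z)$, $K(z)$ and $g_t(z)$ be the objects obtained by replacing $B$ by $z$ in (\ref{eq_Y}). Fix $t\in(0,T]$. We say that $z$ is \emph{$t$-regular} if $Y_t(z)\notin\partial I$, and either $g_t(z)=0$ or $K(z)$ is constant on no interval $[g_t(z)-\delta,g_t(z)]$ with $\delta>0$. When $I=\R$, every path is $t$-regular.

\begin{lemma}\label{lem_flow}
Under Assumption \ref{ass_U}, let $h$ be absolutely continuous with $h_0=0$.
\begin{enumerate}
\item The pair $(Y(z),K(z))$ exists, is unique, and depends continuously on $z$ for the uniform norm on $[0,T]$. Moreover, $\|Y(z)\|_\infty\leqslant C(1+\|z\|_\infty)^C$.
\item $|Y_t(z+h)-Y_t(z)|\leqslant e^{Lt}\int_0^t|h'_s|ds$, and $Y_t(z+h)\geqslant Y_t(z)$ if $h'\geqslant0$.
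\item If $z$ is $t$-regular, then $g_t$ is continuous at $z$, and
\[
\frac d{da}Y_t(z+ah)\Big|_{a=0}=\int_{g_t}^tJ_{s,t}h'_sds.
\]
\item If $h'>0$ a.e. on $(0,t)$, then for all but countably many $a\in\R$, either $Y_t(z+ah)\in\partial I$ or $z+ah$ is $t$-regular.
\end{enumerate}
\end{lemma}

This lemma is proved in Section \ref{sec_proof_lemma}.

\medskip\noindent
{\bf Step 1 (integration by parts).} For $\varepsilon\in(0,1]$, let $B^\varepsilon$ be the primitive, null at $0$, of the stationary process $\dot B_s^\varepsilon=(B_{s+\varepsilon}-B_s)/\varepsilon$. The covariance function of $\dot B^\varepsilon$ is $w_\varepsilon'$, where
\[
w_\varepsilon(r)=\frac1{2\varepsilon^2}\int_0^\varepsilon(|r+a|^{2H}-|r-a|^{2H})da.
\]
This formula shows that $w_\varepsilon(0)=0$, that $w_\varepsilon\to w$ locally uniformly on $(0,\infty)$, and that
\begin{equation}\label{eq_w}
0<w_\varepsilon(r)\leqslant C(1+r^{2H-1}),\quad r>0,\ \varepsilon\in(0,1].
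\end{equation}
The upper bound follows from the mean value theorem if $H\geqslant1/2$ or $a\leqslant r/2$. Otherwise, the integrand is at most $(2r)^{2H}\leqslant Car^{2H-1}$.

Let $W$ be $B$ or $B^\varepsilon$. Let $\xi$ be a nondegenerate centered variable, jointly Gaussian with $W$, such that $h_s=\E(W_s\xi)$ is absolutely continuous. Then,
\[
W=W^\perp+\frac{\xi}{\E(\xi^2)}h\quad\textrm{with $W^\perp$ independent of $\xi$.}
\]
First, take $\xi=W_t$. On $(0,t)$, $h_s'$ equals $w(s)+w(t-s)$ or $w_\varepsilon(s)+w_\varepsilon(t-s)$, which is positive. By Lemma \ref{lem_flow}.(4), applied conditionally on $W^\perp$,
\begin{equation}\label{eq_regular}
\textrm{almost surely, either $Y_t(W)\in\partial I$ or $W$ is $t$-regular.}
\end{equation}
Now, let $\xi$ be general. Let $u\in C^1(I)$ be such that $u'$ has polynomial growth and vanishes near $\partial I$. By Lemma \ref{lem_flow}.(1,2), the map $a\mapsto u(Y_t(W^\perp+ah))$ is locally Lipschitz, with a derivative bounded by a polynomial in $|a|$ and $\|W^\perp\|_\infty$. We integrate by parts in the Gaussian variable $\xi$. By (\ref{eq_regular}) and Lemma \ref{lem_flow}.(3),
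\begin{equation}\label{eq_IBP}
\E(\xi u(Y_t))=\E\left(u'(Y_t)\int_{g_t}^tJ_{s,t}h_s'ds\right),
\end{equation}
where $Y$, $g$ and $J$ are computed from $W$.

\medskip\noindent
{\bf Step 2 (test functions such that $f'=0$ near $\partial I$).} A superscript $\varepsilon$ marks the objects computed from $B^\varepsilon$. The paths of $Y^\varepsilon$ have bounded variation, and $f'(Y^\varepsilon)dK^\varepsilon=0$. So,
\[
f(Y_T^\varepsilon)-f(y_0)=\int_0^Tf'(Y_t^\varepsilon)(\dot B_t^\varepsilon-U'(Y_t^\varepsilon))dt.
\]
Apply (\ref{eq_IBP}) to $u=f'$ and $\xi=\dot B_t^\varepsilon$, for which $h_s'=w_\varepsilon'(t-s)$. This gives (\ref{eq_Dynkin}) for $Y^\varepsilon$, with $A_t$ replaced by
\[
A_t^\varepsilon=\int_{g_t^\varepsilon}^tJ_{s,t}^\varepsilon w_\varepsilon'(t-s)ds
=w_\varepsilon(t-g_t^\varepsilon)J_{g_t^\varepsilon,t}^\varepsilon
+\int_{g_t^\varepsilon}^tU''(Y_s^\varepsilon)J_{s,t}^\varepsilon w_\varepsilon(t-s)ds.
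\]
Let $\varepsilon\to0$. Then, $B^\varepsilon\to B$ and $Y^\varepsilon\to Y$ uniformly on $[0,T]$. Fix $t$. If $Y_t\in\partial I$, then $f''(Y_t^\varepsilon)=0$ for small $\varepsilon$. Otherwise, almost surely, $g_t^\varepsilon\to g_t<t$ by (\ref{eq_regular}) and Lemma \ref{lem_flow}.(3), and then $A_t^\varepsilon\to A_t$ by (\ref{eq_A2}) and (\ref{eq_w}).

It remains to find a bound which is uniform in $\varepsilon$. Fix $\gamma\in(0,H)$. The $\gamma$-H\"older seminorm of $B^\varepsilon$ on $[0,T]$ is at most that of $B$ on $[0,T+1]$. Hence, $\|Y^\varepsilon\|_\infty\leqslant\mathcal R$. Since $J^\varepsilon\leqslant e^{LT}$, the last integral in $A_t^\varepsilon$ is also bounded by $\mathcal R$. If $g_t^\varepsilon>0$, then $Y^\varepsilon$ vanishes at $g_t^\varepsilon$ and $K^\varepsilon$ is constant on $[g_t^\varepsilon,t]$, so
\[
Y_t^\varepsilon\leqslant\mathcal R(t-g_t^\varepsilon)^\gamma.
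\]
If, in addition, $f''(Y_t^\varepsilon)\neq0$, then $Y_t^\varepsilon$ exceeds a positive constant, and thus $(t-g_t^\varepsilon)^{-1}\leqslant\mathcal R$. In all cases,
\[
|f''(Y_t^\varepsilon)A_t^\varepsilon|\leqslant\mathcal R(1+t^{2H-1}).
\]
Dominated convergence gives (\ref{eq_Dynkin}). This ends the proof when $I=\R$.

\medskip\noindent
{\bf Step 3 (general test functions on $[0,\infty)$).} Let $\chi_n$ be nonnegative continuous functions, vanishing near $0$ and increasing to $\mathbf 1_{(0,\infty)}$. Define $f_n$ by $f_n''=\chi_nf''$, $f_n'(0)=0$ and $f_n(0)=f(0)$. Since $f'(0)=0$, $(f_n,f_n')$ converges to $(f,f')$ with a polynomial domination. By Step 2,
\begin{equation}\label{eq_cutoff}
\E\int_0^T\chi_n(Y_t)f''(Y_t)A_tdt\longrightarrow
\E(f(Y_T))-f(y_0)+\E\int_0^Tf'(Y_t)U'(Y_t)dt.
\end{equation}
In (\ref{eq_A2}), the first term is nonnegative and the second is bounded by $\mathcal R$. So, (\ref{eq_cutoff}) with $f''(y)=(1+y)^p$ and monotone convergence show that
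\[
\E\int_0^T(1+Y_t)^p|A_t|dt<\infty\quad\textrm{for every }p\geqslant0.
\]
For a general $f$, dominated convergence in (\ref{eq_cutoff}) now gives (\ref{eq_Dynkin}).\qed

\subsubsection{Proof of Lemma \ref{lem_flow}}\label{sec_proof_lemma}
(1) The Skorokhod map is Lipschitz for the uniform norm. So, existence, uniqueness and continuity follow from Picard's iteration when $U'$ is Lipschitz. The general case follows by truncating $U'$, thanks to the following a priori bound. On $[g_t,t]$, $K$ is constant. With $\zeta=z-z_{g_t}$, the lower bound on $U''$ gives, almost everywhere on this interval,
\[
\frac d{ds}|Y_s-\zeta_s|\leqslant L|Y_s-\zeta_s|+|U'(\zeta_s)|.
\]
Since $|Y_{g_t}|\leqslant|y_0|$, Gronwall's lemma gives the polynomial bound.

\smallskip
(2) A tilde marks the objects computed from $z+h$. Put $D=\widetilde Y-Y$ and
\[
E_{s,t}=\exp\left(-\int_s^t\int_0^1U''(Y_r+vD_r)dvdr\right)\in(0,e^{Lt}].
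\]
By variation of constants, for $r\leqslant t$,
\begin{equation}\label{eq_variation}
D_t=E_{r,t}D_r+\int_r^tE_{s,t}(h_s'ds+d\widetilde K_s-dK_s).
\end{equation}
If $D_t>0$, let $r$ be the last zero of $D$ before $t$. On $(r,t]$, $\widetilde Y\notin\partial I$, so $d\widetilde K=0$. Hence, $D_t^+\leqslant e^{Lt}\int_0^t(h_s')^+ds$. Symmetrically, $D_t^-\leqslant e^{Lt}\int_0^t(h_s')^-ds$. Both claims follow.

\smallskip
(3) Write $g=g_t(z)<t$, and let $\delta>0$ be small. On $[g+\delta,t]$, $Y(z)$ stays away from $\partial I$. So, $g_t(\widetilde z)\leqslant g+\delta$ for $\widetilde z$ close to $z$. If $g>0$, then $K_g(z)>K_{g-\delta}(z)$. This inequality persists for $\widetilde z$ close to $z$, and forces $g_t(\widetilde z)\geqslant g-\delta$. Thus, $g_t$ is continuous at $z$.

Now, use (\ref{eq_variation}) with $ah$ in place of $h$, and put $\widetilde g=g_t(z+ah)$. One has $D_g\geqslant0$, and $dK=0$ on $[g,t]$. Likewise, $D_{\widetilde g}\leqslant0$, and $d\widetilde K=0$ on $[\widetilde g,t]$. Therefore,
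\[
a\int_g^tE_{s,t}h_s'ds\leqslant D_t\leqslant a\int_{\widetilde g}^tE_{s,t}h_s'ds.
\]
When $a\to0$, both integrals converge to $\int_g^tJ_{s,t}h_s'ds$.

\smallskip
(4) Only the half-line needs a proof. By (2), $a\mapsto g_t(z+ah)$ is nonincreasing. Assume that $Y_t(z+ah)>0$ and that $z+ah$ is not $t$-regular. Then, $g=g_t(z+ah)>0$, and $K(z+ah)$ is constant on some interval $[g-\delta,t]$. For $a'>a$, (2) and (\ref{eq_variation}) give $Y(z+a'h)>Y(z+ah)\geqslant0$ on $(g-\delta,t]$. Hence, $g_t(z+a'h)\leqslant g-\delta$. So, $a$ is a jump of a monotone function, and there are countably many of these.\qed

\subsection{Proof of Theorem \ref{thm_stationary}}
Let $T_n\to\infty$ be a sequence defining $\mu$.

\medskip\noindent
{\bf Step 1 (a stationary limit and its Jensen gap).} By Assumption \ref{ass_moments},
\[
\E(|Y_t-Y_s|^p)\leqslant C_p(|t-s|^p+|t-s|^{pH}),\quad s,t\geqslant0.
\]
By Kolmogorov's criterion, the measures $T_n^{-1}\int_0^{T_n}\mathbb P(Y_{s+\cdot}\in\cdot)ds$ are tight on $C(\R_+)$. Along a subsequence, they converge to the law of a stationary process $\overline Y$ with marginal $\mu$. By the continuous mapping theorem,
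\[
\overline B_t=\overline Y_t-\overline Y_0+\int_0^tU'(\overline Y_s)ds
\]
is an fBm. By uniform integrability, $T_n^{-1}\int_0^{T_n}\E(F(Y_s))ds\to\mu(F)$ for every continuous $F$ of polynomial growth.

Since $0<J_{s,s+r}\leqslant e^{Lr}$, for every $r\geqslant0$,
\begin{equation}\label{eq_S}
\frac1{T_n}\int_0^{T_n}\E(J_{s,s+r})ds\longrightarrow
S(r):=\E\left(\exp\left(-\int_0^rU''(\overline Y_s)ds\right)\right).
\end{equation}
This limit is unchanged if an interval of bounded length is removed from the range of $s$. By Jensen's inequality, the continuous function
\[
\Delta(r)=S(r)-e^{-\kappa r}
\]
is nonnegative. Since $e^{-x}\geqslant\max(0,1-x)$, we also have
\begin{equation}\label{eq_lower}
\E(J_{s,s+r})-1\geqslant-\min(1,Cr),\quad s,r\geqslant0.
\end{equation}

\medskip\noindent
{\bf Step 2 (positivity of $\kappa$).} We may assume that $B$ is defined on $\R$. Its derivative has a spectral density proportional to $|\omega|^{1-2H}$. Hence, for every $\phi\in C_c^\infty(\R)$, there is a variable $\xi$ in the Gaussian space of $B$ such that
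\[
\E(B_s\xi)=\int_0^s\phi(r)dr\quad\textrm{and}\quad
\E(\xi^2)=c_H\int_\R|\widehat\phi(\omega)|^2|\omega|^{2H-1}d\omega<\infty.
\]
Fix a nonnegative $\phi_0\in C_c^\infty(\R)$ equal to $1$ on $[0,1]$. For $t\geqslant\rho>0$, take $\phi(s)=\phi_0((t-s)/\rho)$. Then, $\E(\xi^2)=C\rho^{2-2H}$. By (\ref{eq_IBP}) with $u(y)=y$, and since $J>0$,
\[
\int_0^\rho\E(J_{t-r,t})dr\leqslant\E(\xi Y_t)\leqslant C\rho^{1-H},
\]
where $C$ depends neither on $t$ nor on $\rho$. Averaging over $t\in[\rho,T_n]$ and using (\ref{eq_S}),
\[
\int_0^\rho e^{-\kappa r}dr\leqslant\int_0^\rho S(r)dr\leqslant C\rho^{1-H}.
\]
If $\kappa\leqslant0$, the left-hand side is at least $\rho$, which is impossible for large $\rho$. So, $\kappa>0$.

\medskip\noindent
{\bf Step 3 (two averages of the correction).} Apply (\ref{eq_Dynkin}) to $f(y)=y^2/2$ and to $f=U$, and divide by $T_n$. This gives
\begin{equation}\label{eq_two}
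\tv=\lim_{n\to\infty}\frac1{T_n}\E\int_0^{T_n}A_tdt
\quad\textrm{and}\quad
\kappa\tc=\lim_{n\to\infty}\frac1{T_n}\E\int_0^{T_n}U''(Y_t)A_tdt.
\end{equation}
If $H=1/2$, then $A_t=1/2=\ts$. If $U''$ is constant, then $A_t$ is deterministic and, by (\ref{eq_A2}), converges to $\int_0^\infty\kappa e^{-\kappa r}w(r)dr=\ts$. In both cases, $\tc=\ts=\tv$.

From now on, $H\neq1/2$. With $\iota=\mathbf 1_{H<1/2}$, Equality (\ref{eq_A}) reads
\begin{equation}\label{eq_Aiota}
A_t=\iota Ht^{2H-1}+\alpha_H\int_0^t(J_{s,t}-\iota)(t-s)^{2H-2}ds.
\end{equation}
The first term contributes $O(\iota T_n^{2H-1})=o(1)$ to the averages in (\ref{eq_two}). Euler's integral and integrations by parts give
\begin{align}
\alpha_H\int_0^\infty(e^{-\kappa r}-\iota)r^{2H-2}dr&=\ts,\label{eq_Gamma1}\\
(2-2H)\alpha_H\int_0^\infty(e^{-\kappa r}-1+\iota\kappa r)r^{2H-3}dr&=-\kappa\ts.\label{eq_Gamma2}
\end{align}

\medskip\noindent
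{\bf Step 4 (comparison of $\tv$ and $\ts$).} By (\ref{eq_two}), (\ref{eq_Aiota}) and Fubini's theorem,
\[
\frac{\tv}{\alpha_H}=\lim_{n\to\infty}\int_0^\infty
\left(\frac1{T_n}\int_0^{(T_n-r)^+}(\E(J_{s,s+r})-\iota)ds\right)r^{2H-2}dr.
\]
The inner average converges to $S(r)-\iota$. It is nonnegative if $H>1/2$. If $H<1/2$, it is bounded below by $-\min(1,Cr)$, which is then integrable against $r^{2H-2}dr$. By Fatou's lemma and (\ref{eq_Gamma1}),
\begin{equation}\label{eq_gap1}
\frac{\tv-\ts}{\alpha_H}\geqslant\int_0^\infty\Delta(r)r^{2H-2}dr.
\end{equation}

\medskip\noindent
{\bf Step 5 (comparison of $\tc$ and $\ts$).} Consider
\[
e_{s,t}=J_{s,t}-1+\iota\int_s^tU''(Y_r)dr.
\]
Then, $\partial_te_{s,t}=-U''(Y_t)(J_{s,t}-\iota)$. For a fixed $T$, one has $|e_{s,t}|\leqslant\mathcal R(t-s)^{1+\iota}$ when $0\leqslant s\leqslant t\leqslant T$. Since $2H-1+\iota>0$, an integration by parts in $t$ has no boundary term at $t=s$, and gives
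\begin{align*}
&-\int_s^TU''(Y_t)(J_{s,t}-\iota)(t-s)^{2H-2}dt\\
&\qquad=e_{s,T}(T-s)^{2H-2}+(2-2H)\int_s^Te_{s,t}(t-s)^{2H-3}dt\\
&\qquad=(2-2H)\int_0^\infty e_{s,(s+r)\wedge T}\,r^{2H-3}dr.
\end{align*}
The same bound on $e$ justifies Fubini's theorem. By (\ref{eq_two}) and (\ref{eq_Aiota}),
\[
-\frac{\kappa\tc}{\alpha_H}=(2-2H)\lim_{n\to\infty}\int_0^\infty
\left(\frac1{T_n}\int_0^{T_n}\E(e_{s,(s+r)\wedge T_n})ds\right)r^{2H-3}dr.
\]
The inner average converges to $S(r)-1+\iota\kappa r$. It is nonnegative if $H<1/2$, because $e^{-x}-1+x\geqslant0$. If $H>1/2$, then by (\ref{eq_lower}) it is bounded below by $-\min(1,Cr)$, which is integrable against $r^{2H-3}dr$. By Fatou's lemma and (\ref{eq_Gamma2}),
\begin{equation}\label{eq_gap2}
\frac{\ts-\tc}{\alpha_H}\geqslant\frac{2-2H}\kappa\int_0^\infty\Delta(r)r^{2H-3}dr.
\end{equation}

\medskip\noindent
{\bf Step 6 (strictness).} Recall that $\alpha_H$ has the sign of $H-1/2$. By (\ref{eq_gap1}) and (\ref{eq_gap2}), the strict inequalities hold unless $\Delta$ vanishes identically. Assume that it does.

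By the equality case in Jensen's inequality, almost surely, $\int_0^rU''(\overline Y_s)ds=\kappa r$ for every rational $r\geqslant0$. Hence, $U''=\kappa$ on the range of $\overline Y$. This range is an interval, so $V=U'(\overline Y)/\kappa$ has the same increments as $\overline Y$. Thus, $dV_t=-\kappa V_tdt+d\overline B_t$, that is
\[
V_t=e^{-\kappa t}V_0+\int_0^te^{-\kappa(t-s)}d\overline B_s.
\]
Up to a term tending to $0$, this is the stationary fractional Ornstein--Uhlenbeck process, which is Gaussian, nondegenerate and ergodic \cite{CKM}. So, $V$ is almost surely unbounded above and below. Therefore, the range of $\overline Y$ is $\R$, and $U''$ is constant.\qed

\subsubsection{Proof of the sufficient condition for Assumption \ref{ass_moments}}\label{sec_proof_moments}
If $\liminf_{|y|\to\infty}U''(y)>0$, there exists $m>0$ such that $U'(y)-U'(x)\geqslant m(y-x)-C$ for all $y\geqslant x$. The process $O_t=\int_0^te^{-(t-s)}dB_s$ is centered and Gaussian, with a bounded variance. Almost everywhere,
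\[
\frac d{dt}|Y_t-O_t|\leqslant-m|Y_t-O_t|+C+|U'(O_t)|+|O_t|.
\]
Gronwall's lemma and Minkowski's inequality give the moment bounds.\qed

\subsection{Proof of Proposition \ref{prop_Gibbs}}
If $U''$ is constant, then $\mu$ is a Gaussian law centered at the minimizer of $U$, so it is a Gibbs measure. Conversely, assume that $\mu$ is proportional to $e^{-U/\mathfrak t}$. Since $\mu$ has moments of all orders, the functions $ye^{-U(y)/\mathfrak t}$ and $U'(y)e^{-U(y)/\mathfrak t}$ are integrable, and so are their derivatives. These derivatives therefore integrate to $0$, which means that $\tv=\mathfrak t=\tc$. By Theorem \ref{thm_stationary}, $U''$ is constant.\qed

\subsection{Proof of Theorem \ref{thm_max}}
Take $I=[0,\infty)$, $U=0$ and $y_0=0$. Then, $Y_t=\max_{r\in[0,t]}(B_t-B_{t-r})$, and $t-g_t$ is the smallest maximizer. Since $r\mapsto B_t-B_{t-r}$ is an fBm, $(Y_t,t-g_t)$ has the law of $(t^HM,t\tau)$. Moreover, $J=1$.

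By Proposition \ref{prop_Dynkin}, $\E((1+M)^p\tau^{2H-1})<\infty$ for every $p$, and for every admissible $f$,
\[
\E(f(T^HM))-f(0)=H\int_0^Tt^{2H-1}\E(\tau^{2H-1}f''(t^HM))dt.
\]
The integrand is continuous on $(0,\infty)$. Differentiating at $T=1$,
\[
\E(\tau^{2H-1}f''(M))=\E(Mf'(M))=\int_0^\infty f''(x)\E(M\mathbf 1_{M>x})dx.
\]
As $f''$ can be any bounded continuous function, this proves (\ref{eq_measure}). Equality (\ref{eq_Stein}) follows by Fubini's theorem, and $u(x)=x$ gives $\E(M^2)=\E(\tau^{2H-1})$.

Now, we use Stein's equation for the half-normal law (see \cite{Dobler}). For a measurable $F$ of polynomial growth, put $F_0=F-\E(F(|Z|))$ and
\[
u_F(x)=-e^{x^2/2}\int_x^\infty F_0(y)e^{-y^2/2}dy.
\]
Then, $u_F(0)=0$, and $u_F'(x)=xu_F(x)+F_0(x)$ has polynomial growth. By (\ref{eq_Stein}),
\begin{equation}\label{eq_difference}
\E(F(M))-\E(F(|Z|))=\E\big(u_F'(M)(1-\tau^{2H-1})\big).
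\end{equation}
If $F=\mathbf 1_O$, then $F_0$ takes its values in an interval of length $1$ containing $0$. So does $-xu_F(x)$, because $xe^{x^2/2}\int_x^\infty e^{-y^2/2}dy\leqslant1$. Hence, $|u_F'|\leqslant1$. Since $1-\tau^{2H-1}$ has a constant sign, $\E(|1-\tau^{2H-1}|)=|1-\E(M^2)|$. This proves (\ref{eq_TV}).\qed

\subsection{Proof of Proposition \ref{prop_DW}}
We write $(M_H,\tau_H)$ to display the Hurst parameter.

\medskip\noindent
{\bf Step 1 (uniform integrability).} For $H\in[9/20,11/20]$, Kolmogorov's criterion bounds each moment of $M_H$ uniformly. By (\ref{eq_measure}),
\[
\E(\tau_H^{1/10}\mathbf 1_{M_H\leqslant x})\leqslant
\E(\tau_H^{2H-1}\mathbf 1_{M_H\leqslant x})\leqslant Cx.
\]
Let $s\in(0,1]$ and $x=s^{1/4}$. By Markov's inequality and scaling,
\begin{align*}
\mathbb P(s/2<\tau_H\leqslant s)&\leqslant
\mathbb P\Big(\max_{[0,s]}B>x\Big)+\mathbb P(\tau_H>s/2,\ M_H\leqslant x)\\
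&\leqslant Cs^Hx^{-1}+Cs^{-1/10}x\leqslant Cs^{3/20}.
\end{align*}
Summing over dyadic values of $s$ gives $\sup_H\E(\tau_H^{-1/10})<\infty$. Moreover,
\[
\left|\frac{1-\tau_H^{2H-1}}{H-1/2}\right|\leqslant2|\log\tau_H|\,\tau_H^{-|2H-1|}.
\]
By H\"older's inequality, the variables $u_F'(M_H)(1-\tau_H^{2H-1})/(H-1/2)$ are bounded in $\mathbb L^2$ for $0<|2H-1|\leqslant1/100$.

\medskip\noindent
{\bf Step 2 (the limit).} When $H\to1/2$, the fBm converges in law in $C([0,1])$ to Brownian motion, whose maximizer is unique and positive. So, $(M_H,\tau_H)$ converges in law to $(M_{1/2},\tau_{1/2})$. By (\ref{eq_difference}) and Step 1, the derivative exists and equals
\begin{equation}\label{eq_derivative}
-2\E\big(u_F'(M_{1/2})\log\tau_{1/2}\big).
\end{equation}
L\'evy's joint density of $(M_{1/2},\tau_{1/2})$ is
\[
\frac{xe^{-x^2/(2s)}}{\pi s^{3/2}(1-s)^{1/2}},\quad x>0,\ s\in(0,1).
\]
The substitution $1/s=1+z^2/x^2$ turns it into $(2/\pi)e^{-(x^2+z^2)/2}$ on $(0,\infty)^2$. Thus, $\E(\log\tau_{1/2}\,|\,M_{1/2}=x)=\ell(x)$.

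Let $q$ be the density of $|Z|$, and $\lambda(x)=\int_0^xy\ell(y)dy$. Since $u_F'(x)=xu_F(x)+F_0(x)$ and $(u_Fq)'=F_0q$, the quantity (\ref{eq_derivative}) equals
\[
-2\int_0^\infty F_0\ell q\,dx-2\int_0^\infty\lambda'u_Fq\,dx
=\int_0^\infty F_0(-2\ell+2\lambda)q\,dx={\rm cov}(F(|Z|),G(|Z|)).
\]
Finally, if $F(x)=x^2$, then $u_F(x)=-x$. By the arcsine law, (\ref{eq_derivative}) equals $2\E(\log\tau_{1/2})=-4\log2$.\qed

\appendix
\section{Summary of key notations}\label{sec_notations}
\noindent
{\bf The correction.} $J_{s,t}=\exp(-\int_s^tU''(Y_r)dr)$, $g_t$ is the last contact with the wall before $t$, and $w(r)=Hr^{2H-1}$. The process $A$ is defined in (\ref{eq_A}), and equals $-\Lambda$ when there is no wall.

\smallskip\noindent
{\bf Stationary quantities.} $\mu$ is a limit of the time-averaged laws of $Y$, and $\kappa=\mu(U'')$. The temperatures $\tc$, $\ts$ and $\tv$ are defined in Theorem \ref{thm_stationary}. $S(r)$ is the stationary mean of $J_{0,r}$, and $\Delta(r)=S(r)-e^{-\kappa r}$.

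\smallskip\noindent
{\bf The maximum.} $M$ and $\tau$ are the maximum of $B$ on $[0,1]$ and its location. $Z$ is standard normal, and $u_F$ solves Stein's equation for $|Z|$.
\end{document}
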